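# Lower bounds for computing the truncated real radical ideal by moment matrices and arbitrary SDP relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

The real radical of a polynomial system can be read, up to a given degree, from the kernel of a large enough maximum rank moment matrix. Wang, Reid and Wolkowicz proposed to keep this matrix at the degree $d$ of the input and to test that its kernel is ideal-like.

We ask how small the matrices can be when any semidefinite relaxation may be used. The relaxation must depend only on $d$ and the number $n$ of variables, contain the moments of all real points, and receive the input through linear equations on the moments. It may have any finite number of blocks and auxiliary variables, and it is given the complex radical for free.

For $n\ge4$ and $d\ge2$ we prove that a relaxation which is correct on all inputs has a single block of size at least $\max\{1.28^n/n,\ ((d-1)/18)^n\}$. We also prove that moment matrices are optimal in this model up to a change of parameters. If blocks of size $K$ suffice for $2n+4$ variables and degree $2d+2$, then one moment matrix of size at most $K^4$ suffices for $n$ variables and degree $d$.

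## 1 Introduction

Lasserre, Laurent and Rostalski [10] showed that the real radical of a system with finitely many real solutions appears in the kernel of a moment matrix of high enough degree. Ma, Wang and Zhi [13] studied the positive dimensional case, and Baumbach and Bender [2] have recently treated sparse systems. Wang, Reid and Wolkowicz [16] aim at the part of the real radical of degree at most $d$. For a system $F$ of degree $d$, their basic step is the semidefinite programming (SDP) problem

$$
\lambda(1)=1,\qquad M_d(\lambda)\succeq0,\qquad F\subseteq\ker M_d(\lambda),\qquad \operatorname{rank}M_d(\lambda)\ \text{maximal}. \tag{1.1}
$$

They solve it by facial reduction, complete the kernel to a truncated ideal, and repeat until the kernel is ideal-like. Theorem 3.1 of [16] asserts that the kernel is then the truncated real radical. The matrices have size $\binom{n+d}{n}$, which is polynomial in $n$ for fixed $d$.

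That assertion is too strong. Its proof takes an ideal-like kernel to imply a flat extension, which fails in general [5]. Degree lower bounds linear in $n$ are also known for sum of squares certificates [3, 8]. These objections concern only moment matrices, however. One could hope to repair the method by adding other linear matrix inequalities, or by trading one large block for many small ones.

In this paper we show that every such repair needs an exponentially large block, already for quadratic equations (Theorem 3.1). We then show that, up to a change of parameters and a fourth power, no repair does better than raising the degree of the moment matrix (Theorem 3.2). Both are worst case statements about relaxations that are fixed before the input is seen. Neither uses a complexity assumption.

Three lines of earlier work are closest.

* Scheiderer [15] proved that moment cones are in general not spectrahedral shadows. We ask only that the *kernels* be correct. This weaker demand can be met by a finite SDP, so the question becomes quantitative.
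* Averkov [1], extending Fawzi [6], proved that every closed convex cone between the sums of squares and the nonnegative polynomials of degree $2d$ needs a block of size $\binom{n+d}{n}$. This bound holds for any number of blocks, as ours does, but it is polynomial for fixed $d$.
* Lee, Raghavendra and Steurer [11] related arbitrary SDP relaxations of Boolean optimization problems to the moment hierarchy, and exponential bounds have recently been obtained [9, 17]. These bound the *total* size. They cannot bound the block size, since a polytope is described by blocks of size one.

We know of no earlier superpolynomial bound on the block size for the real radical problem in fixed degree.

Our proof starts from the factorization of SDP lifts [7] and from Scheiderer's idea of rescaling near a generic point. As in [11], a hard instance is placed among extra variables. The new step is to rescale around a generic complete intersection and to move that intersection along curves in the complex solution set. This forces the limit of each small block to consist of polynomials of low degree.

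## 2 Real radical and moment matrices

### 2.1 Real radical

Let $x=(x_1,\dots,x_n)$, and let $\mathbb R[x]_d$ be the space of polynomials of degree at most $d$. For an ideal $J$ put $J_{\le d}=J\cap\mathbb R[x]_d$. For $Z\subseteq\mathbb C^n$ let $I(Z)$ be the ideal of real polynomials vanishing on $Z$.

A finite system $F\subseteq\mathbb R[x]$ has solution sets $V_{\mathbb R}(F)$ and $V_{\mathbb C}(F)$. By the complex and real Nullstellensatz [4], the radical and the real radical of $I=\langle F\rangle$ are

$$
\sqrt I=I(V_{\mathbb C}(F)),\qquad \sqrt[\mathbb R]{I}=I(V_{\mathbb R}(F)).
$$

### 2.2 Moment matrices

**Definition 2.1 (Truncated moment matrix).** For a linear form $\lambda$ on $\mathbb R[x]_{2D}$, put $M_D(\lambda)=(\lambda(x^{\alpha+\beta}))_{|\alpha|,|\beta|\le D}$. We regard its kernel as a subspace of $\mathbb R[x]_D$. The kernel is *ideal-like* if it contains every multiple of degree at most $D$ of each of its elements.

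The *moment problem of degree $D$* for $F$ is

$$
\lambda(1)=1,\qquad M_D(\lambda)\succeq0,\qquad x^\alpha f\in\ker M_D(\lambda)\quad(f\in F,\ \deg x^\alpha f\le D). \tag{2.1}
$$

Each evaluation $\lambda_v:h\mapsto h(v)$ with $v\in V_{\mathbb R}(F)$ solves it. So the kernel of a maximum rank solution is contained in $\sqrt[\mathbb R]I$.

Let $\mu(n,d)$ be the least size $\binom{n+D}{n}$, with $D\ge d$, such that for every $F\subseteq\mathbb R[x]_d$ every solution of (2.1) has $(\sqrt[\mathbb R]I)_{\le d}$ in its kernel. This number is finite, because real Nullstellensatz certificates have degree bounded in terms of $n$ and $d$ [12].

### 2.3 Semidefinite relaxations

**Definition 2.2 (Relaxation).** A *relaxation* is a set

$$
\mathcal C=\{\lambda\in(\mathbb R[x]_\ell)^*:\ \lambda(1)=1,\ \exists\,\xi\ \text{ with }A_i(\lambda,\xi)\succeq0\text{ for all }i\}
$$

that contains $\lambda_v$ for every $v\in\mathbb R^n$. Here $\xi$ is a finite vector of real auxiliary variables, and the $A_i$ are finitely many affine maps into real symmetric matrices. The *block size* is the largest size of an $A_i$. For a system $F$ put

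$$
\mathcal C(F)=\{\lambda\in\mathcal C:\ \lambda(h)=0\text{ for all }h\in(\sqrt I)_{\le\ell}\}.
$$

We place no bound on $\ell$, on the length of $\xi$, or on the number of blocks. The equations defining $\mathcal C(F)$ include all those obtainable by prolongation, involutive completion or Gröbner bases.

**Definition 2.3 (Exactness).** A relaxation with $\ell\ge2d$ is *exact in degree $d$* if for every $F\subseteq\mathbb R[x]_d$

$$
\bigcap_{\lambda\in\mathcal C(F)}\ker M_d(\lambda)=(\sqrt[\mathbb R]I)_{\le d}.
$$

The empty intersection is $\mathbb R[x]_d$. Let $\kappa(n,d)$ be the least block size of such a relaxation.

If $M_d(\lambda)\succeq0$ on $\mathcal C$ and $\mathcal C(F)\ne\emptyset$, the intersection is the kernel of any maximum rank solution. The single block $M_D(\lambda)$ shows that $\kappa(n,d)\le\mu(n,d)$.

Since $1\notin\ker M_d(\lambda)$, exactness implies

$$
V_{\mathbb R}(F)=\emptyset\ \Longrightarrow\ \mathcal C(F)=\emptyset. \tag{2.2}
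$$

Our lower bounds use only (2.2), so they also apply to deciding real solvability.

## 3 Block size needed for the real radical up to a given degree

**Problem 3.1.** Estimate $\kappa(n,d)$, and compare it with $\mu(n,d)$.

We prove the following two theorems.

**Theorem 3.1 (Lower bound).** For $n\ge4$ and $d\ge2$,

$$
\kappa(n,d)\ \ge\ \max\left\{\frac{1.28^n}{n},\ \Big(\frac{d-1}{18}\Big)^n\right\}.
$$

**Theorem 3.2 (Comparison with moment matrices).** For $n,d\ge1$,

$$
\kappa(n,d)\ \le\ \mu(n,d)\ \le\ \kappa(2n+4,\,2d+2)^4 .
$$

Both follow from a transfer theorem that turns degree bounds into block size bounds. To state it, let $g_1,\dots,g_m\in\mathbb R[z_1,\dots,z_p]$ have even degrees $2w_1,\dots,2w_m\ge2$. For $S\subseteq\{1,\dots,m\}$ write $g_S=\prod_{j\in S}g_j$.

**Definition 3.1 (Anisotropy).** Let $r\ge1$. The tuple $g$ is *$r$-anisotropic* if every identity

$$
\sum_S\sigma_Sg_S=0, \tag{3.1}
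$$

in which the $\sigma_S$ are sums of squares and every term has degree at most $2r-2$, has all $\sigma_S=0$.

**Definition 3.2 (Lifted system).** Let $e\ge1$. An *$e$-lift* of $g$ is a system

$$
F=\{a_j(x)^2+b_j(x)^2-g_j(z_1(x),\dots,z_p(x)):\ 1\le j\le m\},
$$

where $z_i(x),a_j(x),b_j(x)$ are real polynomials with $\deg z_i\le e$ and $\deg a_j,\deg b_j\le w_je$.

An $e$-lift has degree at most $2e\max_j w_j$. It has no real solution if the inequalities $g_1,\dots,g_m\ge0$ have none. Put

$$
H(n,c,e,r)=\#\{\alpha\in\mathbb N^n:\ |\alpha|\le re,\ \ \alpha_1,\dots,\alpha_c<e\}.
$$

In particular $H(n,c,1,r)=\binom{n-c+r}{r}$.

**Theorem 3.3 (Transfer).** Let $g$ be $r$-anisotropic, let $c=p+2m<n$, and put $H=H(n,c,e,r)$. Let $\mathcal C$ be a relaxation of block size less than $H$. Then there are an $e$-lift $F$ of $g$, a finite set $Z\subseteq V_{\mathbb C}(F)$, and a $\lambda\in\mathcal C$ that vanishes on $I(Z)_{\le\ell}$. In particular $\mathcal C(F)\neq\emptyset$.

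If also $2d\le\ell$ and $\binom{n+d}{n}<H$, they can be chosen so that $M_d(\lambda)\succeq0$ and $\ker M_d(\lambda)=I(Z)_{\le d}$.

The proof is in Section 4. We apply the theorem to a cycle of quadrics with one sign changed.

**Lemma 3.1.** Let $m=p=2r-1$ and

$$
g_j=z_jz_{j+1}-1\quad(j<m),\qquad g_m=-z_mz_1-1. \tag{3.2}
$$

Then no real point satisfies $g_1,\dots,g_m\ge0$, and $g$ is $r$-anisotropic.

*Proof.* The first claim follows from $\prod_j(g_j+1)=-\prod_jz_j^2$.

For the second we use the parity argument familiar from semiorderings [14]. Only sets with $|S|\le r-1$ can occur in (3.1). Fix a monomial order. The leading monomial of a nonzero sum of squares is a square. So $z_j$ has odd exponent in the leading monomial of a nonzero $\sigma_Sg_S$ exactly when $S$ contains one of $j-1,j$ but not both, with indices taken modulo $m$.

These parities determine $S$ up to complement, and the complement has at least $r$ elements. Hence the nonzero terms of (3.1) have distinct leading monomials and cannot cancel. ∎

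*Proof of Theorem 3.1.* Lemma 3.1, Theorem 3.3 and (2.2) give

$$
\kappa(n,d)\ge H(n,6r-3,e,r)\qquad\text{whenever }6r-3<n\text{ and }2e\le d. \tag{3.3}
$$

For $e=1$ the right side is $\binom{n+3-5r}{r}$. The sum $T_j=\sum_{0\le r\le j/6}\binom{j-5r}{r}$ counts compositions of $j$ into parts $1$ and $6$. Thus $T_0=\dots=T_5=1$ and $T_j=T_{j-1}+T_{j-6}$. Since $1.28^6<1.28^5+1$, induction gives $T_j\ge1.28^{j-5}$.

The sum $T_{n+3}$ has at most $(n+9)/6$ terms. Each is at most $\kappa(n,d)$, because the terms not covered by (3.3) equal $1$. Therefore, for $n\ge4$,

$$
\kappa(n,d)\ge\frac{6\cdot1.28^{n-2}}{n+9}\ge\frac{1.28^n}{n}.
$$

For the other bound take $r=\lfloor(n+2)/6\rfloor\ge n/9$ and $e=\lfloor d/2\rfloor$. Every $\alpha$ with all entries at most $re/n$ is counted by $H$. So $H\ge(re/n)^n\ge((d-1)/18)^n$. ∎

The ideal-like test does not detect these failures.

**Corollary 3.1.** Let $6r-3<n$ and $2\le2e\le d$. Let $\mathcal C$ be a relaxation with $\ell\ge2d$ on which $M_d(\lambda)\succeq0$. Suppose that its block size and $\binom{n+d}{n}$ are both less than $H(n,6r-3,e,r)$.

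Then there is a system $F\subseteq\mathbb R[x]_d$ with $V_{\mathbb R}(F)=\emptyset$ and $\mathcal C(F)\ne\emptyset$ for which every maximum rank $M_d(\lambda)$, $\lambda\in\mathcal C(F)$, has an ideal-like kernel. If $2e<d$, one may require $V_{\mathbb R}(F)=\{0\}$ instead, and the kernel then misses some $x_j\in\sqrt[\mathbb R]I$.

*Proof.* Apply the second part of Theorem 3.3 to (3.2), obtaining a lift $F_0$, a set $Z$ and a form $\lambda$. Let $F$ be a basis of $I(Z)_{\le d}$. Its span contains $F_0$, so $V_{\mathbb R}(F)=\emptyset$. Also $\lambda\in\mathcal C(F)$.

Every feasible moment matrix has $F$ in its kernel, and $\ker M_d(\lambda)$ is the span of $F$. So every maximum rank kernel equals $I(Z)_{\le d}$, which is ideal-like.

If $2e<d$, repeat this with $Z\cup\{0\}$ and $(\lambda+\lambda_0)/2$. The span of the new system contains $x_jf$ for all $j$ and all $f\in F_0$, so its only real solution is $0$. The set $Z$ is nonempty and has no real point, so some $x_j$ does not vanish on it. ∎

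## 4 SDP and reduction to low degree

This section proves Theorem 3.3. The proofs of Lemmas 4.1, 4.2 and 4.4 are deferred to the Appendix.

### 4.1 Analytic factorization

For a polydisc $\Omega\subseteq\mathbb C^n$ centred at $0$, let $\mathcal O$ be the ring of holomorphic functions on $\Omega$ that are real at real points. The next lemma is a local form of the factorizations in [7] and [15, Proposition 3.2].

**Lemma 4.1.** Let $\mathcal C$ have block size $k$. After a real translation of $x$, there are a polydisc $\Omega$ and a finite family $\mathcal U$ of real subspaces of $\mathcal O$, each of dimension at most $k$, with the following property. Suppose $L:\mathcal O\to\mathbb R$ is linear, $L(1)=1$, and $L(\phi^2)\ge0$ for all $\phi\in U\in\mathcal U$. Then the restriction of $L$ to $\mathbb R[x]_\ell$ lies in $\mathcal C$.

Theorem 3.3 is invariant under translation, so we use these coordinates. For its second part we add $\mathbb R[x]_d$ to $\mathcal U$. In either case $\dim U<H$ for every $U\in\mathcal U$.

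### 4.2 A generic complete intersection

Let $y=(z,a,b)$ be coordinates on $\mathbb C^c$. Give $z_i$ weight $1$, and give $a_j,b_j$ weight $w_j$. Put

$$
V=\{y\in\mathbb C^c:\ a_j^2+b_j^2=g_j(z),\ 1\le j\le m\}.
$$

Let $\mathcal Q$ be the space of complex polynomial maps $q:\mathbb C^n\to\mathbb C^c$ in which each component has degree at most $e$ times its weight. A real $q\in\mathcal Q$ defines an $e$-lift, whose complex solution set is $q^{-1}(V)$.

Write $x=(x',u)$, where $x'$ consists of the first $c$ variables. Consider the map $q^0\in\mathcal Q$ given by

$$
q^0_j=(x_j+j)^e-j^e-u_1\qquad(1\le j\le c).
$$

It vanishes at $0$, and its Jacobian in $x'$ is invertible there. The implicit function theorem gives polydiscs $Q\subseteq\mathcal Q$, $\Delta\subseteq\mathbb C^{n-c}$ and $Y\subseteq\mathbb C^c$, centred at $q^0$, $0$ and $0$, and a holomorphic map

$$
Q\times\Delta\times Y\to\Omega,\qquad(q,u,y)\mapsto X_q(u,y).
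$$

Here $X_q(u,y)$ is the unique point $(x',u)$, with $x'$ in a fixed neighbourhood of $0$, at which $q=y$. This map commutes with complex conjugation.

For a finite dimensional $U\subseteq\mathcal O$, let $U^q$ be the complex span of the functions $u\mapsto\phi(X_q(u,0))$, $\phi\in U$. Its dimension is maximal over $Q$ wherever a suitable minor of an evaluation matrix is nonzero. That minor is a nonzero holomorphic function of $q$.

We can therefore fix a **real** $q\in Q$ that maximizes $\dim U^q$ for every $U\in\mathcal U$ and for $U=\mathbb R[x]_{re}$. Then

$$
\dim(\mathbb R[x]_{re})^q\ge H. \tag{4.1}
$$

It suffices to check (4.1) at $q^0$. There $x_j+j=(u_1+j^e)^{1/e}$ for $j\le c$. So the exponents $\alpha$ counted by $H$ give functions

$$
\prod_{j\le c}(u_1+j^e)^{\alpha_j/e}\prod_{j>c}x_j^{\alpha_j}\ \in\ (\mathbb R[x]_{re})^{q^0}.
$$

Continuation around the distinct branch points $u_1=-j^e$ separates the different tuples $(\alpha_1,\dots,\alpha_c)$. For a fixed tuple, the remaining factors are distinct monomials in $u$. Hence the functions are linearly independent.

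### 4.3 Limit spaces

Let $\mathcal R$ be the ring of functions on $\Delta\times V$ given by polynomials in $y$ whose coefficients are holomorphic on $\Delta$ and real at real points. Taylor expansion in $t$ defines a ring homomorphism

$$
\Psi:\mathcal O\to\mathcal R[[t]],\qquad\Psi(\phi)=\phi(X_q(u,ty)).
$$

For $U\in\mathcal U$, let $N_U$ be the $\mathbb R((t))$-span of $\Psi(U)$ in $\mathcal R((t))$. The *limit space* $U^\circ\subseteq\mathcal R$ consists of the constant terms of the elements of $N_U\cap\mathcal R[[t]]$.

**Lemma 4.2.** The space $N_U$ has a basis in $\mathcal R[[t]]$ whose constant terms form a basis of $U^\circ$.

The limit space can contain more than the constant terms of $\Psi(U)$, since leading terms may cancel on $V$. The next lemma controls all of it.

Call a polynomial map $\gamma:\mathbb C\to V$ *admissible* if each component has degree at most its weight. Let $\mathcal W$ be the real vector space of those $f\in\mathcal R$ for which $f(u,\gamma(\tau))$ has degree less than $r$ in $\tau$, for all $u\in\Delta$ and all admissible $\gamma$.

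**Lemma 4.3.** $U^\circ\subseteq\mathcal W$ for every $U\in\mathcal U$.

*Proof.* Let $(\phi_i)$ be a basis of $U$, and let $f\in U^\circ$. Then

$$
\sum_ic_i(t)\Psi(\phi_i)=f+O(t)\qquad\text{for some }c_i\in\mathbb R((t)). \tag{4.2}
$$

Fix an admissible $\gamma$ and a complex polynomial $\pi(x)$ of degree at most $e$. Put $\pi^q(u)=\pi(X_q(u,0))$. We first show that

$$
h(u):=f\big(u,\gamma(\pi^q(u))\big)\quad\text{belongs to }U^q. \tag{4.3}
$$

The map $q_t=q-t\,\gamma\circ\pi$ lies in $Q$ for small complex $t$. Define

$$
\psi_i(u,t)=\phi_i(X_{q_t}(u,0)),\qquad y(u,t)=\gamma\big(\pi(X_{q_t}(u,0))\big)\in V.
$$

At the point $X_{q_t}(u,0)$ the map $q$ takes the value $t\,y(u,t)$. By uniqueness, $X_{q_t}(u,0)=X_q(u,t\,y(u,t))$ for fixed $u$ and small $t$.

Substituting the holomorphic arc $y(u,t)\in V$ for $y$ gives a well defined $\mathbb R((t))$-linear map $\mathcal R((t))\to\mathbb C((t))$. Applied to (4.2), it gives

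$$
\sum_ic_i(t)\psi_i(u,t)=h(u)+O(t)\qquad\text{for each }u\in\Delta. \tag{4.4}
$$

Put $\delta=\dim U^q$. After renumbering, choose $u^1,\dots,u^\delta\in\Delta$ so that $(\psi_i(u^j,0))_{i,j\le\delta}$ is invertible. This matrix stays invertible for small $t$. Moreover $\dim U^{q_t}\le\delta$ by the choice of $q$.

Hence $U^{q_t}$ has a Lagrange basis $\chi_1(\cdot,t),\dots,\chi_\delta(\cdot,t)$ for these points, holomorphic at $t=0$. For all $i$,

$$
\psi_i(u,t)=\sum_j\psi_i(u^j,t)\chi_j(u,t).
$$

Multiply by $c_i(t)$, sum over $i$, and take constant terms using (4.4). This gives $h=\sum_jh(u^j)\chi_j(\cdot,0)$, which proves (4.3).

If $f(u,\gamma(\tau))$ is not identically zero, write it as $\sum_{j\le\nu}h_j(u)\tau^j$ with $h_\nu\ne0$. Apply (4.3) to $\theta\pi$ for all $\theta\in\mathbb C$ and extract the coefficient of $\theta^\nu$. We obtain $h_\nu\cdot(\pi^q)^\nu\in U^q$.

By polarization, the $\nu$-th powers of polynomials of degree at most $e$ span all polynomials of degree at most $\nu e$. Therefore

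$$
h_\nu\cdot(\mathbb R[x]_{\nu e})^q\subseteq U^q.
$$

Multiplication by $h_\nu$ is injective, since $\Delta$ is connected. If $\nu\ge r$, then (4.1) gives $\dim U\ge H$, a contradiction. ∎

Anisotropy enters through the following lemma.

**Lemma 4.4.** If $f_1,\dots,f_s\in\mathcal W$ and $\sum_if_i^2=0$, then every $f_i=0$.

### 4.4 Construction of a feasible point

*Proof of Theorem 3.3.* Let $E=\mathbb R\cdot1+\sum_{U\in\mathcal U}U^\circ$. By Lemmas 4.2 and 4.3 it is a finite dimensional subspace of $\mathcal W$. Let $(f_i)$ be a basis of $E$.

By Lemma 4.4, the kernel of the map $S\mapsto\sum S_{ij}f_if_j$ on symmetric matrices contains no nonzero positive semidefinite matrix. By the theorem of the alternative, some positive definite matrix is orthogonal to this kernel. It defines a linear form $\Lambda$ on the span of the $f_if_j$, with $\Lambda(f^2)>0$ for $0\ne f\in E$.

Real and imaginary parts of point evaluations span the dual of that finite dimensional space of functions. So there are finitely many $\omega_\nu\in\mathbb C$ and $(u^\nu,y^\nu)\in\Delta\times V$ with

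$$
\Lambda(f)=\operatorname{Re}\sum_\nu\omega_\nu f(u^\nu,y^\nu).
$$

Extend $\Lambda$ to $\mathcal R$ by this formula. For small real $t$ define

$$
L_t(\phi)=\operatorname{Re}\sum_\nu\omega_\nu\,\phi(X_q(u^\nu,ty^\nu))\qquad(\phi\in\mathcal O).
$$

This is analytic in $t$. Its Taylor series is obtained by applying $\Lambda$ to the coefficients of $\Psi(\phi)$.

Fix $U\in\mathcal U$ with basis $(\phi_i)$, and put $\rho=\dim N_U$. Express the $\Psi(\phi_i)$ in the basis of Lemma 4.2. The coefficient matrix $\Gamma$ has $\rho$ columns and rank $\rho$ over $\mathbb R((t))$. As Taylor series,

$$
\big(L_t(\phi_i\phi_j)\big)_{i,j}=\Gamma\,(G_0+O(t))\,\Gamma^T,\qquad G_0\succ0.
$$

Order $\mathbb R((t))$ so that $t$ is positive and infinitesimal. The right side is then positive semidefinite of rank $\rho$. Its principal minors are convergent series, so the real matrix on the left is positive semidefinite of rank $\rho$ for all small $t>0$.

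Choose one such $t$ for all $U\in\mathcal U$. Since $L_t(1)=\Lambda(1)>0$, Lemma 4.1 shows that $L_t/L_t(1)$ restricts to some $\lambda\in\mathcal C$.

Let $Z$ consist of the points $X_q(u^\nu,ty^\nu)$ and their conjugates. The real map $q/t\in\mathcal Q$ sends $Z$ into $V$. So $Z\subseteq V_{\mathbb C}(F)$, where $F$ is the $e$-lift defined by $q/t$. By construction $\lambda$ vanishes on $I(Z)_{\le\ell}$.

For the second part take $U=\mathbb R[x]_d$. We have shown that $M_d(\lambda)\succeq0$ has rank $\rho$. The matrix of values of the $\phi_i$ at the points of $Z$, expanded in $t$, has $\Gamma$ as a left factor. Its minors of size $\rho+1$ therefore vanish for small $t$.

Since $Z$ is closed under conjugation, $I(Z)_{\le d}$ has codimension at most $\rho$ in $\mathbb R[x]_d$. It is contained in $\ker M_d(\lambda)$, so the two spaces are equal. ∎

## 5 From arbitrary relaxations back to moment matrices

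*Proof of Theorem 3.2.* The first inequality was noted in Section 2.3. For the second, put

$$
K=\kappa(2n+4,2d+2),\qquad p=n+1,\qquad w=d+1\ge2.
$$

Let $D$ be the largest integer with $\binom{p+D}{p}\le K$.

**Step 1: denominators for positive polynomials.** Let $P\in\mathbb R[z_1,\dots,z_p]$ have degree $2w$ and be positive on $\mathbb R^p$. The $1$-lifts of $g_1=-P$ in $2p+2=2n+4$ variables have degree at most $2w$ and no real solutions. Also

$$
H(2p+2,\,p+2,\,1,\,D+1)=\binom{p+D+1}{p}>K.
$$

By Theorem 3.3 and (2.2), $-P$ is not $(D+1)$-anisotropic. So $D\ge w$, and there are nonzero polynomials $s_i$ such that

$$
P\sum_is_i^2\ \text{ is a nonzero sum of squares},\qquad\deg s_i\le D-w. \tag{5.1}
$$

**Step 2: systems without real solutions.** Let $G\subseteq\mathbb R[z]_w$ have no real solution. We claim that its moment problem of degree $D$ is infeasible. Adding a monomial multiple of an equation does not change that problem, so assume that $G$ contains a polynomial of degree exactly $w$.

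Suppose $\lambda$ is a solution, and put $\|s\|^2=\lambda(s^2)$. If $\|s\|=0$ and $\deg s\le D-2$, then $\|z_js\|^2=\lambda(s\cdot z_j^2s)=0$. By iteration and finite dimensionality, there is $C>0$ with

$$
\|z^\alpha s\|\le C\|s\|\qquad(|\alpha|\le w-1,\ \deg s\le D-w).
$$

Put $R=2pC^2$. Choose $\eta>0$ smaller than the minimum of $\sum_{f\in G}f^2$ on the ball $|z|^2\le R$. Then

$$
P=\sum_{f\in G}f^2+\eta\Big(\frac{|z|^2}{R}-1\Big)
$$

is positive on $\mathbb R^p$ and has degree $2w$.

We now translate $P$ by a small vector $v\in\mathbb R^p$, as in the proof of [3, Theorem 4.1]. Let $f\in G$ and $\deg s\le D-w$. We have $\|fs\|=0$, and $f(z+v)-f(z)$ has degree at most $w-1$ and coefficients of size $O(|v|)$. Also $\|(z_j+v_j)s\|\le(C+|v|)\|s\|$. Hence, uniformly in $s$,

$$
\lambda\big(P(z+v)s^2\big)\le\Big(-\frac\eta2+O(|v|)\Big)\|s\|^2.
$$

Apply $\lambda$ to the translate of (5.1). For all small $v$ this gives

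$$
0\le-\frac\eta4\sum_i\|s_i(z+v)\|^2.
$$

So all small translates of $s_1$ lie in $\ker M_D(\lambda)$. Their span contains all derivatives of $s_1$, including a nonzero constant. This contradicts $\lambda(1)=1$.

**Step 3: the real radical.** Let $F\subseteq\mathbb R[x]_d$, and let $\lambda$ solve its moment problem of degree $D'=(d+1)D$. Suppose that $h\in(\sqrt[\mathbb R]I)_{\le d}$ has $\lambda(h^2)>0$. The Cauchy–Schwarz inequalities $\lambda(h^{2j})^2\le\lambda(h^{2j-2})\lambda(h^{2j+2})$ give $\lambda(h^{2D})>0$. Introduce a variable $x_0$ and define

$$
\lambda'(f)=\frac{\lambda\big(h^{2D}f(x,1/h)\big)}{\lambda(h^{2D})}\qquad(f\in\mathbb R[x,x_0]_{2D}).
$$

For $\deg s\le D$, the expression $\tilde s=h^Ds(x,1/h)$ is a polynomial of degree at most $D'$. We have $\lambda'(s^2)=\lambda(\tilde s^2)/\lambda(h^{2D})\ge0$.

If $s$ is a multiple of an element of $F$, so is $\tilde s$. If $s$ is a multiple of $1-x_0h$, then $\tilde s=0$. Thus $\lambda'$ solves the moment problem of degree $D$ for $F\cup\{1-x_0h\}$. This system has $p$ variables, degree at most $w$ and no real solution, contrary to Step 2.

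It follows that

$$
\mu(n,d)\le\binom{n+(d+1)D}{n}\le(d+1)^n\binom{n+D}{n}\le(d+1)^nK.
$$

Finally, apply (3.3) in $2n+4$ variables with $e=d+1$ and $r=\lfloor(n+3)/3\rfloor>n/3$. Counting only the exponents supported on the first $r$ coordinates gives $K\ge(d+1)^r$. Hence $(d+1)^n\le K^3$ and $\mu(n,d)\le K^4$. ∎

## 6 Examples

**Example 6.1 (Sharpness for the cycle).** Consider the $e$-lifts of (3.2), and put $y_j=1+a_j^2+b_j^2$. On their complex solution sets,

$$
y_1y_3\cdots y_m+z_1^2\,y_2y_4\cdots y_{m-1}=0.
$$

The left side is $1$ plus a sum of squares, of degree at most $2re$ in $x$. So the relaxation $M_{re}(\lambda)\succeq0$ has $\mathcal C(F)=\emptyset$ for all these lifts. The least block size $k$ of a relaxation with this property therefore satisfies, for $6r-3<n$,

$$
H(n,6r-3,e,r)\le k\le\binom{n+re}{n}.
$$

For $e=1$ this reads

$$
\binom{n-5r+3}{r}\le k\le\binom{n+r}{r}.
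$$

The ratio of the two bounds tends to $1$ when $r=o(\sqrt n)$. In that range the moment matrix is asymptotically optimal for this family, including the leading constant.

For $r=\lfloor(n+2)/6\rfloor$ and $e=\lfloor d/2\rfloor$ we have $re/n\le d/8$, and so

$$
\Big(\frac{d-1}{18}\Big)^n\le k\le\big(3(1+d/8)\big)^n\le(2d)^n.
$$

For this family the second bound of Theorem 3.1 is thus sharp apart from the constant in the base.

**Example 6.2 (Quadratic systems).** Table 1 compares the size of the matrix in (1.1) with the bound (3.3) for $d=2$.

| $n$ | size in (1.1) | $r$ | block size required |
|---|---|---|---|
| 27 | 406 | 3 | at least 455 |
| 50 | 1326 | 6 | at least 100947 |
| 100 | 5151 | 11 | more than $2\cdot10^{10}$ |

*Table 1: The last column is the lower bound $\binom{n+3-5r}{r}$.*

In each row, Corollary 3.1 applies to the relaxation $M_2(\lambda)\succeq0$. Its proof also applies to (1.1), because every solution of (1.1) has $F$ in its kernel. This gives quadratic systems on which the algorithm of [16] stops after one pass with an ideal-like kernel that is not the truncated real radical.

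## 7 Conclusion

Facial reduction finds a maximum rank solution of a given relaxation. Our results limit what that solution can reveal. In the model of Section 2.3, exactness requires an exponentially large block, however many blocks are used and even if the complex radical is known. A finite list of relaxations, chosen among after seeing the input, does not help, since their intersection is a relaxation whose block size is the largest in the list.

We have not proved a matching upper bound for all systems. By Theorem 3.2, a bound $\kappa(n,d)\le d^{O(n)}$ for $d\ge2$ holds if and only if such a bound holds for moment matrices.

Our hard systems have positive dimensional complex varieties, and their coefficients depend on the relaxation. It would be interesting to obtain an exponential bound for systems with finitely many complex solutions.

## Appendix A. Proofs of Lemmas 4.1, 4.2 and 4.4

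### A.1 Proof of Lemma 4.1

We use two standard facts [4]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $\mathbb R^n$ is real analytic on a dense open set.

Choose $\xi(v)$ semialgebraically so that $A_i(\lambda_v,\xi(v))\succeq0$ for all $i$. The positive semidefinite square roots $G_i(v)$ of these matrices are also semialgebraic. Translate the origin to a point where $\xi$ and all $G_i$ are analytic, and extend them holomorphically to a polydisc $\Omega$.

For each column of each $G_i$, put the real span of its entries into $\mathcal U$. These spaces have dimension at most $k$.

Let $L$ be as in the lemma. Since $A_i$ is affine and $L(1)=1$, applying $L$ entrywise to $A_i(\lambda_x,\xi(x))=G_iG_i^T$ gives

$$
A_i\big(L|_{\mathbb R[x]_\ell},\,L(\xi)\big)=\sum_{\phi\text{ a column of }G_i}L(\phi\phi^T)\succeq0 .
$$

So the restriction of $L$ lies in $\mathcal C$. ∎

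### A.2 Proof of Lemma 4.2

Elements of $\mathcal R[[t]]$ with $\mathbb R$-independent constant terms are independent over $\mathbb R((t))$. Hence $U^\circ$ is finite dimensional. Lift a basis of it to independent elements $E_1,\dots,E_\rho\in N_U\cap\mathcal R[[t]]$.

Given an element of $N_U\cap\mathcal R[[t]]$, subtract a real combination of the $E_i$ to remove its constant term, and divide by $t$. The result lies in $N_U\cap\mathcal R[[t]]$ again. Repeating this expresses the element as an $\mathbb R[[t]]$-combination of the $E_i$.

Every element of $N_U$ lies in $\mathcal R[[t]]$ after multiplication by a power of $t$. So the $E_i$ span $N_U$. ∎

### A.3 Proof of Lemma 4.4

By the identity theorem it suffices to show that $f_i(u,\cdot)=0$ for each real $u\in\Delta$. Fix such a $u$.

Put $\zeta_j^\pm=a_j\pm\sqrt{-1}\,b_j$, so that $\zeta_j^+\zeta_j^-=g_j(z)$ on $V$. For $\alpha\in\mathbb Z^m$ put

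$$
\zeta^{[\alpha]}=\prod_{\alpha_j>0}(\zeta_j^+)^{\alpha_j}\prod_{\alpha_j<0}(\zeta_j^-)^{-\alpha_j}.
$$

Using these relations, write $f_i(u,\cdot)$ on $V$ as a finite sum

$$
f_i(u,\cdot)=\sum_\alpha f_{i\alpha}(z)\,\zeta^{[\alpha]},\qquad f_{i\alpha}\in\mathbb C[z],\qquad f_{i,-\alpha}=\overline{f_{i\alpha}}.
$$

The bar denotes conjugation of coefficients.

Choose an affine line $z(\tau)$ on which no $g_j$ and no nonzero $f_{i\alpha}$ drops in degree. Factor $g_j(z(\tau))=P_j^+(\tau)P_j^-(\tau)$ over $\mathbb C$, with both factors of degree $w_j$. For each $\theta\in(\mathbb C^*)^m$, the formulas

$$
z=z(\tau),\qquad\zeta_j^\pm=\theta_j^{\pm1}P_j^\pm(\tau)
$$

define an admissible curve. On it $f_i$ equals $\sum_\alpha\theta^\alpha f_{i\alpha}(z(\tau))P^{[\alpha]}(\tau)$, where $P^{[\alpha]}$ is defined like $\zeta^{[\alpha]}$.

This polynomial has degree less than $r$ for every $\theta$. Since the characters $\theta^\alpha$ are linearly independent,

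$$
\deg f_{i\alpha}+\sum_jw_j|\alpha_j|\le r-1\qquad\text{whenever }f_{i\alpha}\ne0. \tag{A.1}
$$

Now average $\sum_if_i^2=0$ over the rotations $\zeta_j^\pm\mapsto\theta_j^{\pm1}\zeta_j^\pm$ with $|\theta_j|=1$, which preserve $V$. We obtain

$$
\sum_{i,\alpha}f_{i\alpha}\overline{f_{i\alpha}}\,\prod_jg_j^{|\alpha_j|}=0.
$$

This holds in $\mathbb R[z]$, because $V$ projects onto $\mathbb C^p$.

Each $f_{i\alpha}\overline{f_{i\alpha}}$ is a sum of two real squares. Grouping terms by $S=\{j:\alpha_j\text{ odd}\}$ gives an identity of the form (3.1). By (A.1) its terms have degree at most $2r-2$. Anisotropy forces every $\sigma_S$, and hence every $f_{i\alpha}$, to vanish. ∎
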